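\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\ep{\varepsilon}

\begin{document}

\title{A SHORT PROOF OF THE QUANTITATIVE \\
CRAM\'ER-WOLD THEOREM FOR ZOLOTAREV DISTANCES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{Primary 60E, 60F}
\keywords{Cram\'er-Wold theorem, Zolotarev distance, finite differences}

\begin{abstract}
A short proof is given of the inequality of Bobkov and G\"otze which bounds the
Zolotarev distance of integer order $p$ between probability measures on $\R^d$
with bounded moments of order $q>p$ by a power of the largest distance between
their one dimensional projections. The same two lemmas show that this power may
be raised to $2p/(2p+d)$, at the cost of a factor $q/(q-p)$ in the constant.
\end{abstract}

\maketitle
\markboth{Cram\'er-Wold theorem}{Cram\'er-Wold theorem}

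\section{{\bf Introduction}}

\vskip2mm
\noindent
Given a probability measure $\mu$ on $\R^d$ and a unit vector $\theta$, let
$\mu_\theta$ be the distribution of the linear form $\langle x,\theta\rangle$
under $\mu$. By the theorem of Cram\'er and Wold \cite{C-W}, these projections
determine $\mu$, and weak convergence may be tested on them. To make this
quantitative, one fixes a probability metric and asks how close two measures
must be when all their projections are close.

For the Kantorovich distance $W$ and measures on the unit ball, the answer has
the form $W(\mu,\nu) \leq C \sup_\theta W(\mu_\theta,\nu_\theta)^\beta$.
Bounds of this type go back to Hahn and Quinto \cite{H-Q}. Bobkov and G\"otze
\cite{B-G1} reached the power $\beta = 2/(d+2)$, and Niles-Weed and Shkrob
\cite{NW-S} proved that it is optimal for every $d \geq 2$. Sharp powers for
transport distances of higher order on a ball were found by Zighem \cite{Zi}.
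Unbounded supports are treated in \cite{B-G1} and, with an average over $\theta$
in place of the supremum, in \cite{L-M}. In both works the power depends on the
order of the available moments.

This note deals with the ideal metrics of Zolotarev \cite{Zo}. For an integer
$p \geq 1$ and probability measures with finite absolute moments of order $p$, put
\begin{equation}
\zeta_p(\mu,\nu) = \sup \Big|\int u\,d(\mu - \nu)\Big|,
\end{equation}
where $u$ runs over the functions in $C^p(\R^d)$ all of whose partial derivatives
of order $p$ lie between $-1$ and $1$. (By mollification, $C^\infty$-smooth or
merely $p$ times differentiable functions give the same value.) Throughout, we write
$$
M = \sup_{|\theta| = 1} \zeta_p(\mu_\theta,\nu_\theta),
$$
and ${\mathfrak P}_q(b)$ stands for the class of probability measures on $\R^d$
with $\int |x|^q\,d\mu \leq b^q$. Our main aim is a simple proof of the following
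result of Bobkov and G\"otze (\cite{B-G2}, Theorem 1.2).

\vskip5mm
{\bf Theorem 1.1.} {\sl Let $q>p$ and $b \geq 0$. For all $\mu$ and $\nu$ in
${\mathfrak P}_q(b)$,
\begin{equation}
\zeta_p(\mu,\nu) \leq (cd)^p\, b^{p(1-\beta)} M^\beta, \qquad
\beta = \frac{2}{2 + \frac{dq}{p(q-p)}},
\end{equation}
where $c$ is an absolute constant. In fact, $(cd)^p$ may be replaced with
$7 \cdot 56^p\, d^{\,p(1+\beta)/2}$.
}

\vskip5mm
In \cite{B-G2} the factor containing $b$ is printed as $b^{1-\beta}$. The proof
there is carried out for $b=1$ and extended by homogeneity. Since $\zeta_p$ and $M$
are homogeneous of degree $p$ under dilations, its outcome is (1.2). For $p \geq 2$
the printed factor cannot be valid for all $b$, as one sees by dilating a fixed
pair with $0 < \zeta_p(\mu,\nu) < \infty$.

We keep from \cite{B-G1}, \cite{B-G2} the idea of combining truncation and
smoothing with Plancherel's theorem. The simplification comes from two changes.
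First, the measures are left untouched: we truncate the test function, and only
then smooth it. The resulting bound (4.1) holds for all values of its two
parameters. Hence there is no need for Zolotarev semi-norms and moments of
convolved signed measures, nor for a separate treatment of large $M$.

Secondly, both operations are estimated along straight lines, where they become
matters of one variable calculus. The smoothing error is an averaged $p$-th
difference, as for the Steklov means of approximation theory (cf. \cite{D-L},
Chapter 6). This one identity replaces the construction of kernels with vanishing
moments and the estimates of inverse Vandermonde matrices, used in \cite{B-G2}
following \cite{B}, \cite{B-L}. The derivatives of the cut-off function are bounded,
independently of the dimension, by Cauchy's inequalities for a polynomial in one
complex variable. Up to dilations, the cut-off function and the kernel implicit in
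the averaging are those of \cite{B-G2}, but no result of that paper is used.

The two lemmas of this proof also give more. If they are applied on dyadic shells,
a device familiar from the study of empirical measures (cf. \cite{F-G}), the
dependence on $q$ moves from the power to the constant.

\vskip5mm
{\bf Theorem 1.2.} {\sl Let $q>p$ and $b \geq 0$. For all $\mu$ and $\nu$ in
${\mathfrak P}_q(b)$, with an absolute constant $c$,
\begin{equation}
\zeta_p(\mu,\nu) \leq (cd)^p\, \frac{q}{q-p}\ b^{p(1-\gamma)} M^\gamma, \qquad
\gamma = \frac{2p}{2p+d}.
\end{equation}
}

\vskip2mm
Here $\gamma > \beta$, and $\gamma$ is the power obtained in \cite{B-G2} for
compactly supported measures. For $p=1$ the argument yields the following.

\vskip5mm
{\bf Corollary 1.3.} {\sl Let $q>1$ and $b \geq 0$. For all $\mu$ and $\nu$ in
${\mathfrak P}_q(b)$, with an absolute constant $c$,
$$
W(\mu,\nu) \leq \frac{cq}{q-1}\ b^{\frac{d}{d+2}}\,
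\sup_{|\theta| = 1} W(\mu_\theta,\nu_\theta)^{\frac{2}{d+2}}.
$$
}

\vskip2mm
By the result of \cite{NW-S} quoted above, this power is optimal for all $q>1$,
$b>0$ and $d \geq 2$.

The proof of Theorem 1.1 occupies Sections 2--4. The last section is only needed
for Theorem 1.2 and its corollary.

\vskip2mm
{\sl Contents}:

\vskip2mm
1. Introduction.

2. Fourier transforms and finite differences.

3. Truncation of test functions.

4. Proof of Theorem 1.1.

5. Proof of Theorem 1.2.

\vskip7mm
\section{{\bf Fourier Transforms and Finite Differences}}

\vskip2mm
\noindent
From now on, $\mu$ and $\nu$ belong to ${\mathfrak P}_q(b)$ with $q>p$, and
$M < \infty$, since otherwise there is nothing to prove. Put $\lambda = \mu - \nu$,
so that $|\lambda| \leq \mu + \nu$, and let
$$
N = d^{p/2} M.
$$
We write $B_r$ for the ball $|x| \leq r$ and $\partial_h$ for the derivative along
a vector $h$.

The projections enter the proof only through the Fourier transform
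$\widehat\lambda(t) = \int e^{i\langle t,x\rangle}\,d\lambda(x)$. Let
$t = \rho\theta$ with $\rho>0$ and $|\theta| = 1$. For every real $a$, the function
$s \mapsto \rho^{-p}\cos(\rho s + a)$ is admissible in the definition of
$\zeta_p(\mu_\theta,\nu_\theta)$, so
${\rm Re}\,(e^{ia}\,\widehat\lambda(t)) \leq M\rho^p$. Maximizing over $a$, we get
\begin{equation}
|\widehat\lambda(t)| \leq M\,|t|^p, \qquad t \in \R^d.
\end{equation}
This suffices to handle test functions with compact support.

\vskip5mm
{\bf Lemma 2.1.} {\sl Let $w \in C^p(\R^d)$ vanish outside $B_r$ and satisfy
$|\partial_\theta^p w| \leq L$ for all unit vectors $\theta$. Then, for any $\ep>0$,
\begin{equation}
\Big|\int w\,d\lambda\Big| \, \leq \,
L\,\Big[\,2^p N \Big(\frac{r}{\ep}\Big)^{d/2} + \ep^p\,|\lambda|(A)\Big],
\end{equation}
where $A$ is the set of points at distance at most $p\ep$ from the support of $w$.
}

\vskip5mm
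{\bf Proof.} Applying the fundamental theorem of calculus $p$ times, we have
$$
\sum_{k=0}^p (-1)^{p-k} \binom{p}{k}\, w(x+kh) =
\int_{[0,1]^p} \partial_h^p w\big(x + (s_1 + \dots + s_p)h\big)\,ds.
$$
If $|h| \leq \ep$, this expression is at most $L\ep^p$ in absolute value, and it is
zero for $x \notin A$. Let us average it over $h \in B_\ep$. Denoting by $g_k$ the
density of the uniform distribution on $B_{k\ep}$, we obtain the pointwise bound
\begin{equation}
\Big|\,w + \sum_{k=1}^p (-1)^k \binom{p}{k}\, w * g_k\Big| \, \leq \, L\ep^p\,1_A.
\end{equation}

The continuous function $w * g_k$ has Fourier transform $\widehat w\,\widehat g_k$,
which is integrable as a product of two functions in $L^2$. Hence, by Fourier
inversion and (2.1),
$$
\Big|\int w * g_k\,d\lambda\Big| \, \leq \,
\frac{M}{(2\pi)^d} \int |t|^p\,|\widehat w(t)|\,|\widehat g_k(t)|\,dt.
$$
Since $|t|^{2p} \leq d^{p-1} \sum_j t_j^{2p}$, the Cauchy-Schwarz inequality and
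Plancherel's theorem bound the right-hand side by
$$
M \Big(d^{p-1} \sum_{j=1}^d \|\partial_{x_j}^p w\|_2^2\Big)^{1/2}\, \|g_k\|_2
\, \leq \, LN \Big(\frac{{\rm vol}(B_r)}{{\rm vol}(B_{k\ep})}\Big)^{1/2}
\, \leq \, LN \Big(\frac{r}{\ep}\Big)^{d/2}.
$$
The binomial coefficients in (2.3) add up to less than $2^p$, and (2.2) follows.
\qed

\vskip7mm
\section{{\bf Truncation of Test Functions}}

\vskip2mm
\noindent
Let $U$ be the class of functions $u \in C^p(\R^d)$ whose Taylor polynomial of
degree $p-1$ at the origin is zero, and such that
$|\partial_{\theta_1} \dots \partial_{\theta_p} u| \leq 1$ for all unit vectors
$\theta_1,\dots,\theta_p$. By Taylor's formula on the segment $[0,x]$, any
$u \in U$ satisfies
\begin{equation}
|\partial_\theta^{p-k} u(x)| \leq \frac{|x|^k}{k!}, \qquad
0 \leq k \leq p, \ \ |\theta| = 1.
\end{equation}

The function $\widehat\lambda$ is $C^p$-smooth, and by (2.1) its derivatives of
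orders less than $p$ vanish at the origin. Thus polynomials of degree less than $p$
have integral zero with respect to $\lambda$. Take a function admissible in (1.1),
subtract its Taylor polynomial of degree $p-1$ at the origin, and divide by
$d^{p/2}$. The result lies in $U$, since unit vectors have $\ell^1$-norm at most
$\sqrt{d}$. Therefore
\begin{equation}
\zeta_p(\mu,\nu) \, \leq \, d^{p/2}\, \sup_{u \in U} \Big|\int u\,d\lambda\Big|.
\end{equation}

\vskip3mm
{\bf Lemma 3.1.} {\sl There is a $C^p$-smooth function $\psi:\R^d \to [0,1]$, equal
to $1$ on $B_1$ and to $0$ outside $B_2$, such that for all $u \in U$ and $r>0$ the
function $u_r(x) = u(x)\,\psi(x/r)$ satisfies
$$
|\partial_\theta^p u_r| \leq 2 \cdot 28^p, \qquad |\theta| = 1.
$$
}

\vskip2mm
{\bf Proof.} Take one half of the binomial expansion of $1 = (y + (1-y))^{2p+1}$,
$$
P(y) = \sum_{k=0}^p \binom{2p+1}{k}\, y^k (1-y)^{2p+1-k}.
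$$
Then $0 \leq P \leq 1$ on $[0,1]$, $P$ is divisible by $(1-y)^{p+1}$, and $1-P$ is
divisible by $y^{p+1}$. So the formula $\psi(x) = P\big(\frac{|x|^2 - 1}{3}\big)$,
$1 \leq |x| \leq 2$, joins the two prescribed values in a $C^p$-smooth way.

If $1 < |x| < 2$ and $|\theta| = 1$, then for small real $s$
$$
\psi(x+s\theta) = P(y(s)), \qquad
y(s) = \frac{|x|^2 - 1 + 2s\langle x,\theta\rangle + s^2}{3}.
$$
Here $0 < y(0) < 1$, and $|y(s) - y(0)| \leq \frac{13}{27} < \frac{1}{2}$ for complex
$s$ with $|s| = \frac{1}{3}$. Hence on this circle
$$
|P(y(s))| \leq \big(|y(s)| + |1 - y(s)|\big)^{2p+1} \leq 2^{2p+1},
$$
and Cauchy's inequalities for the polynomial $P(y(s))$ give
$$
|\partial_\theta^k \psi(x)| \leq 2^{2p+1}\, 3^k\, k!, \qquad 0 \leq k \leq p.
$$
This bound extends to all $x$, as $\psi$ is $C^p$-smooth and constant on either side
of the shell. By the Leibniz formula and (3.1), for $|x| \leq 2r$,
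$$
|\partial_\theta^p u_r(x)| \, \leq \,
\sum_{k=0}^p \binom{p}{k}\, \frac{(2r)^k}{k!} \cdot \frac{2^{2p+1}\,3^k\,k!}{r^k}
\, = \, 2^{2p+1}\, 7^p \, = \, 2 \cdot 28^p,
$$
while $u_r$ vanishes outside $B_{2r}$.
\qed

\vskip7mm
\section{{\bf Proof of Theorem 1.1}}

\vskip2mm
\noindent
If $b = 0$ or $M = 0$, then $\mu = \nu$ (in the second case by (2.1)). So let
$M>0$ and, after a dilation, $b=1$. Fix $u \in U$ and $r,\ep>0$. By (3.1) with $k=p$,
$$
|u(x) - u_r(x)| \, \leq \, |x|^p\, 1_{\{|x| > r\}} \, \leq \, r^{p-q}\,|x|^q.
$$
To $u_r$ we apply Lemma 2.1 with $2r$ and $2\ep$ in place of $r$ and $\ep$, using
$L = 2 \cdot 28^p$ and $|\lambda|(A) \leq 2$. Together the two bounds give
\begin{equation}
\Big|\int u\,d\lambda\Big| \, \leq \, 2r^{p-q} +
2 \cdot 56^p\, \Big[N \Big(\frac{r}{\ep}\Big)^{d/2} + 2\ep^p\Big].
\end{equation}
Choose $r$ and $\ep$ so that $r^{p-q} = \ep^p = N^\beta$. Since
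$\frac{d}{2}\,\big(\frac{1}{q-p} + \frac{1}{p}\big) = \frac{1}{\beta} - 1$, we have
$N (r/\ep)^{d/2} = N^\beta$ as well. Thus the right-hand side of (4.1) is at most
$7 \cdot 56^p N^\beta$, and by (3.2),
$$
\zeta_p(\mu,\nu) \, \leq \, 7 \cdot 56^p\, d^{\,p(1+\beta)/2} M^\beta \, \leq \,
(392\,d)^p M^\beta.
$$
\qed

\vskip7mm
\section{{\bf Proof of Theorem 1.2}}

\vskip2mm
\noindent
Far from the origin the measures have little mass, so a coarser smoothing is
sufficient there. To exploit this, let again $M>0$, $b=1$, $u \in U$, and put
$$
w_0 = u_2, \qquad w_n = u_{2^{n+1}} - u_{2^n} \quad (n \geq 1).
$$
By dominated convergence, $\int u\,d\lambda = \sum_{n \geq 0} \int w_n\,d\lambda$.
The function $w_n$ vanishes outside the ball of radius $r_n = 2^{n+2}$ and, when
$n \geq 1$, inside the ball of radius $r_n/4$. Moreover, $|w_n| \leq |u|$, and
Lemma 3.1 gives $|\partial_\theta^p w_n| \leq L = 4 \cdot 28^p$ for $|\theta|=1$.

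Let $A_0 = \R^d$ and $A_n = \{|x| \geq r_n/8\}$ for $n \geq 1$. We claim that, for
every $\delta>0$,
\begin{equation}
\Big|\int w_n\,d\lambda\Big| \, \leq \,
L\,\big[\,2^p N \delta^{-d/2} + (r_n\delta)^p\,|\lambda|(A_n)\big].
\end{equation}
For $\delta \leq \frac{1}{8p}$ this follows from Lemma 2.1 with $\ep = r_n\delta$,
because then $A \subset A_n$. For $\delta > \frac{1}{8p}$ it follows from the bound
$|w_n| \leq \frac{1}{p!}\,r_n^p\,1_{A_n}$, since
$\frac{1}{p!} \leq (e/p)^p \leq (8e\delta)^p \leq L\delta^p$.

By Markov's inequality,
$$
r_n^p\,|\lambda|(A_n) \leq 2 \cdot 8^p\, a_n, \qquad {\rm where} \ \
a_0 = 1, \ \ a_n = 2^{-(n-1)(q-p)} \ \ (n \geq 1).
$$
Defining $\delta$ in (5.1) by $N\delta^{-d/2} = a_n\delta^p$, we therefore get
$$
\Big|\int w_n\,d\lambda\Big| \, \leq \, 4 \cdot 8^p L\, N^\gamma a_n^{1-\gamma}.
$$
These bounds are summable. Indeed, $\tau = (q-p)(1-\gamma)$ is at least
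$\frac{q-p}{3p}$, so
$$
\sum_{n=0}^\infty a_n^{1-\gamma} \, = \, 2 + \frac{1}{2^\tau - 1} \, \leq \,
2 + \frac{1}{\tau \log 2} \, \leq \, \frac{5q}{q-p}.
$$
As a result,
\begin{equation}
\sup_{u \in U} \Big|\int u\,d\lambda\Big| \, \leq \,
80 \cdot 224^p\, \frac{q}{q-p}\ d^{\,p\gamma/2} M^\gamma,
\end{equation}
and (1.3) follows from (3.2).
\qed

\vskip5mm
{\bf Proof of Corollary 1.3.} By the Kantorovich-Rubinstein theorem (\cite{V},
Theorem 1.14), $W(\mu,\nu)$ is the supremum of $\int u\,d\lambda$ over all
1-Lipschitz functions $u$, which may be taken smooth and vanishing at the origin.
Hence, for $p=1$, the left-hand side of (5.2) equals $W(\mu,\nu)$, and
$M = \sup_{|\theta|=1} W(\mu_\theta,\nu_\theta)$. In addition,
$d^{\gamma/2} = d^{1/(d+2)} \leq 2$. This settles the case $b=1$, and a dilation
gives the general case.
\qed

\vskip7mm
\end{document}
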